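# Graph convolutional networks with few labels: A cube-root law for oversmoothing in the contextual stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duranthon and Zdeborová found that a linear graph convolutional network (GCN) avoids oversmoothing on the contextual stochastic block model if its residual connections grow with its depth. The resulting continuous GCN can be nearly Bayes-optimal. We determine how far this can be improved when labels are scarce. We use their Gaussian model of the symmetrized graph, above the spectral threshold. We take the high-dimensional limit and then let the fraction $\rho$ of labelled nodes vanish. We allow any spectral filter, followed by any classifier, linear or not, trained on the filtered features of the labelled nodes. We prove that the best test accuracy is that of PCA on the graph alone plus, to leading order, an explicit constant times $\rho^{1/3}$. Thus no depth, residual connection or loss prevents oversmoothing in this limit. The continuous GCN gains only order $\rho^{1/3}\log^{-3/2}(1/\rho)$, and a finite-depth network with bounded, unequal residual connections beats it. A non-vanishing gain returns if the network is trained with a deep filter and evaluated with a shallow one. We find the exact limiting accuracy of the best pair of filters.

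## I. Introduction

### A. Summary of the narrative

A GCN uses its convolution twice. During training, the convolution carries the known labels to the features from which the weights are learnt. During prediction, it mixes the features of a node with those of other nodes. With few labels the first use calls for a deep filter. The second calls for a shallow one, since a deep filter erases what the node's own features say. We compute the cost of using one filter for both purposes.

Our starting point is the replica analysis by Duranthon and Zdeborová [1] of a linear GCN on the contextual stochastic block model (CSBM). With fixed residual connections their network oversmooths at large depth: its accuracy tends to that of principal component analysis (PCA) on the graph. Residual connections proportional to the depth lead instead to a continuous GCN that keeps the benefit of the features. Evaluating their formulas at label fractions $0.1$ and $0.3$, they conclude that this network outperforms every finite depth and is often close to Bayes-optimal.

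We show that the picture changes when labels are scarce, and that no better filter, loss or readout restores it.

### B. Further motivations and related work

*1. Tight predictions on the CSBM.* The Bayes-optimal accuracy is studied in [2,3]. The accuracy of a trained GCN was predicted for one convolution in [4,5] and for any depth in [1], the closest work to ours. Rigorous recovery guarantees at strong signal appear in [6–8]. These works evaluate given architectures or bound unrestricted inference. We optimize over all filters and all classifiers of the filtered features.

*2. Oversmoothing and residual connections.* The trade-off between too little and too much smoothing is analyzed in [9]. Residual connections provably slow or prevent the collapse of node representations [10,11]. Our obstruction is statistical: filters that preserve the features exist, but the labels do not suffice to train a classifier on them.

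*3. Few labels.* Li, Han and Wu [12] observed that GCNs deteriorate quickly when labels are removed. The class we bound, a filter followed by an arbitrary classifier, was proposed by Li et al. [13], who recommend stronger filters at lower label rates. Dong et al. [14] interpret the training of such networks as label propagation, and we borrow this view of the two uses of the filter. Different propagation in training and testing appears in [15], in the opposite direction to ours: there, propagation is used only at test time.

### C. Summary of the main results

All results concern the Gaussian model of section II with graph signal $\lambda>1$. The number of nodes diverges first, and then $\rho\to0$.

- With one filter, the best gain over PCA is asymptotic to an explicit constant times $\rho^{1/3}$ (Theorem 1).
- Any gain needs depth $\log(1/\rho)/(3\log\lambda)-O(1)$. The architecture of [1] attains order $\rho^{1/3}$ within $O(1)$ layers of this depth. The continuous GCN loses a factor $\log^{3/2}(1/\rho)$ (Theorem 2).
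- With separate filters for training and prediction, the best accuracy tends to an explicit value strictly above that of PCA (Theorem 3).

The proofs are in the appendices and do not use replicas.

## II. Detailed setting

### A. Contextual stochastic block model

The labels $y\in\{\pm1\}^N$ are uniform, and $\bar y=y/\sqrt N$. The graph and the features are

$$A=\lambda\bar y\bar y^T+\frac{\Xi+\Xi^T}{\sqrt{2N}},\qquad X=\sqrt\mu\,\bar yu^T+W .$$

Here $\Xi\in\mathbb R^{N\times N}$, $W\in\mathbb R^{N\times M}$ and $u\in\mathbb R^M$ have independent standard Gaussian entries. The matrix $A$ is the Gaussian equivalent of the symmetrized graph used in the computations of [1], and our $\lambda$ is their $\lambda^{\rm s}$.

The labels are revealed on a fixed set $R$ of $n$ nodes. We let $N/M\to\alpha$ and $n/N\to\rho$, and we fix $\alpha>0$, $\mu>0$ and $\lambda>1$. Put

$$\theta=\lambda+\frac1\lambda,\quad q=1-\frac1{\lambda^2},\quad k(x)=\frac1{1+\lambda^2-\lambda x},\quad \langle g\rangle=\int_{-2}^2g(x)\frac{\sqrt{4-x^2}}{2\pi}\,dx .$$

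The top eigenvalue $\lambda_1$ of $A$ tends to $\theta$, and the others stay within vanishing distance of $[-2,2]$. The top unit eigenvector $v$, suitably signed, satisfies $v^T\bar y\to\sqrt q$ [16].

### B. Analyzed architecture

A *filter* is a nonzero real-analytic function on an open interval containing $[-2,\theta]$. It may depend on $\alpha,\lambda,\mu,\rho$, but not on $N$. The discrete and continuous GCNs of [1] use

$$f(x)=\prod_{j=1}^K(x+c_j)\qquad\text{and}\qquad f(x)=e^{tx}. \tag{1}$$

Let $F=f(A)$ be a training filter and $\tilde F=\tilde f(A)$ a prediction filter. A *classifier* is any rule, possibly randomized, that predicts $y_i$ for $i\notin R$ from the training data $((FX)_R,y_R)$ and the row $(\tilde FX)_i$. We define

$$\mathrm{Acc}(f,\tilde f)=\limsup_{N\to\infty}\ \sup_{\text{classifiers}}\mathbb P(\hat y_i=y_i),\qquad \mathrm{Acc}(f)=\mathrm{Acc}(f,f).$$

This covers every loss, regularizer and optimizer, as well as nonlinear readouts.

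Our constructions use linear classifiers $\hat y=\mathrm{sign}(\tilde FXw)$, and their guarantees hold with $\liminf$. The weights come from one of two rules.

- *Ridge regression* is as in [1], with any regularization $r\in(0,\infty]$. The case $r=\infty$ means $w\propto(FX)_R^Ty_R$.
- The *principal-axis rule* takes the top right singular vector of $(FX)_R$, signed so that $y_R^T(FX)_Rw>0$.

### C. Reference performance

Let $\Phi$ be the standard normal distribution function and set $\mathcal A(e)=\Phi(\sqrt{1/e-1})$. This function is smooth on $(0,1)$, with negative derivative. The accuracy of PCA on the graph is

$$\mathrm{Acc}_{\rm PCA}=\mathcal A(1-q)=\Phi(\sqrt{\lambda^2-1}).$$

Throughout, $\rho$ is below a threshold depending on $\alpha,\lambda,\mu$. Unless stated otherwise, the constants $c,C>0$ depend only on these three parameters. "With high probability" (w.h.p.) refers to $N\to\infty$ with $\rho$ and the filters fixed, while $o(1)$ refers to $\rho\to0$.

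## III. Asymptotic characterization of the best GCN

### A. Reduction to a quadratic risk

Let $V$ be the space of vectors supported on $R$. Let $P$ be the projector on $V$, and $\bar P=I-P$. We can write $X=\Sigma^{1/2}G$, where $\Sigma=I+\mu\bar y\bar y^T$ and $G$ is a standard Gaussian matrix independent of $(A,y)$.

Let $\Pi$ be the projector on $\Sigma^{1/2}FV$. The training data are determined by $\mathcal G=(A,y,\Pi G)$. Conditionally on $\mathcal G$, the test features $\bar P\tilde FX$ have the law of $H+LG'$, where $G'$ is a fresh copy of $G$ and

$$H=\bar P\tilde F\Sigma^{1/2}\Pi G,\qquad L=\bar P\tilde F\Sigma^{1/2}(I-\Pi).$$

The conditional mean of $|\bar P(\tilde FXw-\bar y)|^2$ is therefore

$$\mathcal E(w)=|Hw-\bar P\bar y|^2+\|L\|_F^2|w|^2. \tag{2}$$

We call the two terms the *bias* and the *noise*. This risk also controls nonlinear classifiers.

**Proposition 1.** Let $0<e<1$.

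(a) If $\min_w\mathcal E(w)\ge e$ w.h.p., then $\mathrm{Acc}(f,\tilde f)\le\mathcal A(e)$.

(b) Let $w$ be computed from the training data, up to a positive factor depending on $\mathcal G$. Suppose that either $\mathcal E(w)$ or $|\bar P(\tilde FXw-\bar y)|^2$ is at most $(1-\rho)e$ w.h.p. Then $\mathrm{sign}(\tilde FXw)$ has asymptotic accuracy at least $\mathcal A(e)$.

### B. One filter

#### 1. Asymptotic characterization

For bounded $g$ with $\langle g^2\rangle>0$, define

$$D(g)=\langle g^4\rangle+(\alpha-1)\langle g^2\rangle^2,\qquad \Gamma(g)=\frac{\langle k|g|\rangle^4}{D(g)},\qquad \Gamma_*=\sup_g\Gamma(g).$$

Since $D(g)\ge\min(1,\alpha)\langle g^4\rangle$, Hölder's inequality shows that $\Gamma_*$ is finite. For $\alpha=1$ it equals $\langle k^{4/3}\rangle^3$, attained at $g=k^{1/3}$. Set

$$\kappa=\frac{3q}{2}\left(\frac{\mu^4}{2(1+\mu q)^2}\right)^{1/3},\qquad K_\rho=\frac{\log(1/\rho)}{3\log\lambda}.$$

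**Theorem 1.** In the setting of section II, as $\rho\to0$,

$$\sup_f\mathrm{Acc}(f)=\mathcal A\Big(1-q-(1+o(1))\,\kappa\,(\Gamma_*\rho)^{1/3}\Big).$$

The principal-axis rule attains this with polynomial filters of degree $K$, whenever $K-K_\rho\to\infty$. Ridge regression attains the same expression with $q\Gamma_*$ in place of $\Gamma_*$.

Here is the intuition for the exponent. Normalize $f(\theta)=1$ and let $f$ have size $s$ on $[-2,2]$. The features then add a signal of order $s$ to the prediction. The same part of the filter transmits the sampling noise of the labels, of amplitude $\rho^{-1/2}$, once in training and once in prediction. This costs $s^4/\rho$, and the two effects balance at $s\asymp\rho^{1/3}$.

#### 2. Consequences: the continuous GCN is not optimal

**Theorem 2.** In the setting of section II, the following hold for all sufficiently small $\rho$.

(a) No polynomial filter of degree at most $K_\rho-C$ has $\mathrm{Acc}(f)>\mathrm{Acc}_{\rm PCA}$.

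(b) The continuous GCN, with its best diffusion time and best classifier, satisfies

$$\sup_{t\in\mathbb R}\mathrm{Acc}(e^{tx})-\mathrm{Acc}_{\rm PCA}\asymp\rho^{1/3}\log^{-3/2}(1/\rho).$$

(c) For a suitable constant $K_0$, take the discrete GCN in (1) with

$$K=\lceil K_\rho\rceil+K_0,\qquad c_j=-2\cos\frac{(2j-1)\pi}{K}.$$

Trained by ridge regression with any $r$, it has asymptotic accuracy at least $\mathrm{Acc}_{\rm PCA}+c\rho^{1/3}$.

The network in (c) has exactly the architecture and training of [1]. So the optimality of the continuous limit reported there does not extend to all label fractions. The counterexample is asymptotic in $\rho$ and does not conflict with the curves plotted in [1]. The choice of $c_j$ adapts the classical Chebyshev acceleration of power iteration.

### C. Two filters

#### 1. Asymptotic characterization

**Theorem 3.** In the setting of section II, let $m$ be the positive solution of

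$$m=\eta+\frac{\lambda^2m}{1+m},\qquad \eta=\frac{\mu^2q}{\alpha(1+\mu q)}.$$

Then

$$\lim_{\rho\to0}\ \sup_{f,\tilde f}\mathrm{Acc}(f,\tilde f)=\Phi(\sqrt m)>\mathrm{Acc}_{\rm PCA}.$$

To approach this value within any fixed tolerance, it suffices to train the continuous GCN at $t=\log(1/\rho)/(\theta-2)$ and $r=\infty$, and to predict with a polynomial filter that does not depend on $\rho$.

The equation for $m$ has the form of the state evolution for a Gaussian prior [17], with side information of strength $\eta$.

#### 2. Consequences: train deep, predict shallow

Take $\lambda^2=2$, $\mu=2$ and $\alpha=1$. As $\rho\to0$, the best accuracy tends to $84.1\%$ with one filter and to $94.0\%$ with two. A non-vanishing gain is already obtained by evaluating the trained continuous GCN at a suitable fixed diffusion time (appendix D).

The Bayes-optimal accuracy is at least the two-filter accuracy. So for every $\lambda>1$ and $\mu>0$, networks with one filter stay a positive distance from Bayes optimality as $\rho\to0$. Taking $\lambda$ near $1$ and then $\mu$ large makes this distance arbitrarily close to $1/2$.

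## IV. Conclusion

In the Gaussian CSBM above the spectral threshold, one filter can turn the features into a gain of order $\rho^{1/3}$ and no more. Separating the training filter from the prediction filter gives a gain of order one.

We have not proved a transfer to Bernoulli graphs. Our bounds also leave out directed graphs, depths growing with $N$, nonlinearities between convolutions, and classifiers that use the filtered features of other unlabelled nodes.

## Appendix A: Preliminary estimates and reduction to the risk

Estimates hold w.h.p., simultaneously for all $w$ and all $z\in V$. In lower bounds on the risk, $o(1)$ is uniform in the filters and in these vectors. Errors that vanish as $N\to\infty$ are absorbed into the positive, $N$-independent quantities next to them.

### 1. Spectral estimates

Let $g$ be bounded and continuous except at finitely many points other than $\theta$. Then, with limits in probability,

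$$\tfrac1N\mathrm{Tr}\,g(A)\to\langle g\rangle,\qquad \bar y^Tg(A)\bar y\to qg(\theta)+\langle kg\rangle, \tag{A1}$$

$$|Pg(A)\bar y|^2-\rho|g(A)\bar y|^2\to0, \tag{A2}$$

$$\|Pg(A)P-\langle g\rangle P\|\le C\big(\sqrt{\rho\langle g^2\rangle}+\rho\|g\|_\infty\big), \tag{A3}$$

$$\|\Pi GG^T\Pi/M-\Pi\|\le C\sqrt\rho. \tag{A4}$$

The first limit in (A1) is the semicircle law. Let $\mathsf s(\zeta)=\langle(\zeta-x)^{-1}\rangle$. The Sherman–Morrison formula gives $\bar y^T(\zeta-A)^{-1}\bar y\to\mathsf s/(1-\lambda\mathsf s)$. Stieltjes inversion gives an atom $q$ at $\theta$ and density $k$ relative to the semicircle law. Note that $c\le k\le C$ on $[-2,2]$ and that $\langle k\rangle=1-q$.

For (A2) and (A3), let $P'$ be an independent uniform projector of rank $n$. Since $|P'\bar y|^2\to\rho$, a rotation by a vanishing angle in the plane of $\bar y$ and $P'\bar y$ turns $P'$ into a projector $P''$ with $|P''\bar y|^2=n/N$. The orthogonal maps fixing $\bar y$ act transitively on such projectors and preserve the law of $A$. We may therefore replace $P$ by $P''$, and then by $P'$. Now (A2) is the law of large numbers.

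For (A3) we use the Hanson–Wright inequality [18]. For a traceless matrix $B$ and a standard Gaussian vector $\gamma$, it gives

$$\mathbb P\big(|\gamma^TB\gamma|>C(\sqrt n\|B\|_F+n\|B\|)\big)\le2\cdot10^{-n}.$$

Apply this to the traceless part of $g(A)$, together with $\mathbb P(|\gamma|^2<N/2)\le e^{-N/16}$. A union bound over a $1/4$-net of the unit sphere of the range of $P'$, of size at most $9^n$, proves (A3).

Finally, (A4) holds because the singular values of an $n\times M$ standard Gaussian matrix lie in $\sqrt M\pm2\sqrt n$ w.h.p. [19].

### 2. Truncation of the filter

Set $\delta=\rho^{2/5}$, so that $\sqrt\rho\ll\delta\ll\rho^{1/3}$. Choose $\tau>0$ and a finite union of intervals $J\subset[-2,2]$ with $\langle1_J\rangle=1-\delta$, such that $|f|\le\tau$ on $J$ and $|f|\ge\tau$ on $[-2,2]\setminus J$. This is possible by analyticity. Put

$$\varphi=f1_J,\qquad F_0=\varphi(A),\qquad b=\langle\min(f^2,\tau^2)\rangle=\langle\varphi^2\rangle+\delta\tau^2,$$

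$$E_0=1_J(A),\qquad E_1=vv^T,\qquad E_2=I-E_0-E_1.$$

We have $\tau^2\le b/\delta$. From (A1), (A2), and (A3) applied to $1-1_J$ and to $\min(f^2,\tau^2)$, we get

$$|E_2\bar y|^2\le C\delta,\qquad \|P(E_1+E_2)\|^2\le2\delta,\qquad |Pv|^2\to\rho, \tag{A5}$$

$$|Fz|^2\ge(1-o(1))\,b|z|^2,\qquad |z^TF_0\bar y|\le C\sqrt{\rho b}\,|z|. \tag{A6}$$

Tildes denote the same objects for $\tilde f$. The matrix $L-\tilde F$ has rank at most $2n+1$. By the Eckart–Young theorem,

$$\|L\|_F^2\ge\mathrm{Tr}\min(\tilde f^2,\tilde\tau^2)(A)-(2n+1)\tilde\tau^2\ge(1-o(1))N\tilde b. \tag{A7}$$

Given $w$, choose $z\in V$ with $\Pi Gw=\Sigma^{1/2}Fz$, and set $\beta=\mu\bar y^TFz$. Then $|\Pi Gw|^2=|Fz|^2+\beta^2/\mu$. With (A4) and (A7) we obtain

$$Hw=\bar P\tilde F(Fz+\beta\bar y),\qquad \text{noise}\ge(1-o(1))\,\alpha\tilde b\,\big(|Fz|^2+\beta^2/\mu\big). \tag{A8}$$

### 3. Proof of Proposition 1

In this subsection only, orders of magnitude are in probability as $N\to\infty$, with $\rho$ and the filters fixed. We have $\|H\|=O(\sqrt N)$, $\|L\|=O(1)$ and $\|L\|_F\asymp\sqrt N$.

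*A test node is a random direction.* Let $N'=N-n$ and $\check y=\bar Py/\sqrt{N'}$. Draw an independent sign $\sigma$ and a standard Gaussian vector $\gamma_1$ in $V^\perp\cap\check y^\perp$. Set

$$\zeta=\sigma\check y+\ell\gamma_1,\qquad \ell=\sqrt{N'-1}/|\gamma_1|.$$

Let $y'$ equal $y$ on $R$ and $\sigma y_iy$ elsewhere. It is uniform, and $y'_i=\sigma$. Comparing inner products, there is an orthogonal map $Q$, depending only on $(y,\sigma,\gamma_1)$, that fixes $V$ pointwise and sends $y$ to $y'$ and $\zeta$ to $\sqrt{N'}e_i$.

The sample $(y',QAQ^T,QX)$ has the law of $(y,A,X)$ and the same training data. So predicting $y_i$ is equivalent to predicting $\sigma$ from the training data and $Y=X^T\tilde F\zeta$.

*Part (b).* Put $h=\bar P\tilde FXw$. The prediction is correct when $\check y^Th+\sigma\ell\gamma_1^Th>0$. Up to a vanishing error this has probability $\Phi(\cot\vartheta)$, where $\vartheta$ is the angle between $h$ and $\check y$. If $|h-\bar P\bar y|^2\le(1-\rho)e$, this angle is acute and asymptotically $\sin^2\vartheta\le e$. This gives the claim.

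If instead $\mathcal E(w)\le(1-\rho)e$, then $|w|^2=O(1/N)$. So $|h-\bar P\bar y|^2$ has conditional mean $\mathcal E(w)$ and conditional variance $O(1/N)$, and the same argument applies.

*Part (a).* Reveal $\mathcal G$ to the classifier. Then $Y=H^T\zeta+|L^T\zeta|\gamma_2$, with $\gamma_2$ standard Gaussian in $\mathbb R^M$.

Let $w_*$ minimize $|Hw-\check y|^2+\|L\|_F^2|w|^2$, with value $e_*$ and residual $p=\check y-Hw_*$. By scaling, $e_*=\min\mathcal E/|\bar P\bar y|^2\ge e$ w.h.p. The normal equations give $H^Tp=\|L\|_F^2w_*$ and $\check y^Tp=e_*$. Define

$$\Delta_1=\check y-p/e_*,\qquad \Delta_2=\|L\|_Fw_*/e_*.$$

Then

$$\Delta_1\perp\check y,\qquad H^T\check y=H^T\Delta_1+\|L\|_F\Delta_2,\qquad |\Delta_1|^2+|\Delta_2|^2=1/e_*-1. \tag{A9}$$

An observer of $\gamma_j'=\gamma_j+\sigma\Delta_j$, $j=1,2$, can guess $\sigma$ with probability at most $\mathcal A(e_*)$. This observer can form

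$$Y'=\ell'\big(H^T\gamma_1'+|L^T\gamma_1'|\gamma_2'\big),\qquad \ell'=\sqrt{N'-1}/|\gamma_1'|.$$

Given $(\sigma,\gamma_1)$, both $Y$ and $Y'$ are isotropic Gaussians in $\mathbb R^M$. We have $\ell\to1$ and $\ell'-\ell=O(1/N)$. Both variances equal $\ell^2|L^T\gamma_1|^2+O(1)$, which is asymptotic to $\|L\|_F^2$. Their ratio is thus $1+O(1/N)$.

By (A9), the means differ by

$$(\ell'-\ell)H^T\gamma_1+\sigma(\ell'-1)H^T\Delta_1+\sigma\big(\ell'|L^T\gamma_1'|-\|L\|_F\big)\Delta_2,$$

which has norm $o(\sqrt N)$. The Kullback–Leibler divergence between the two Gaussians is therefore $O(M/N^2)+o(1)$. By Pinsker's inequality, the laws of $(\sigma,Y)$ and $(\sigma,Y')$ merge in total variation. ∎

## Appendix B: Lower bound on the risk with one filter

**Lemma 1.** Let $\tilde f=f$. W.h.p.,

$$\min_w\mathcal E(w)\ge1-q-(1+o(1))\,\kappa\,(\Gamma(\varphi)\rho)^{1/3}-C\rho^{2/5}.$$

Moreover, $\min_w\mathcal E(w)>1-q$ w.h.p. unless

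$$f(\theta)^2\ge c\rho^{-2/3}b. \tag{B1}$$

*Proof.* It suffices to consider $w$ with $\mathcal E(w)\le1-q$. Take $z$ and $\beta$ as in (A8), and put $h=F(Fz+\beta\bar y)$. Define $\xi,\nu,\omega\ge0$ by

$$\xi^4=\big(\langle\varphi^4\rangle-\langle\varphi^2\rangle^2+\alpha b^2\big)|z|^2,\qquad \nu=|\beta||F_0\bar y|,\qquad \omega^2=\sqrt\rho\,|z|.$$

Since $\langle\varphi^2\rangle\le b$ and $\tau^2\le b/\delta$,

$$D(\varphi)|z|^2\le\xi^4,\qquad \big(b+\langle\varphi^4\rangle^{1/2}\big)|z|\le C\xi^2,\qquad \sqrt\rho\,\tau^2|z|=o(\xi^2). \tag{B2}$$

**Step 1: expansion of the risk.** By (A6) and (A8), the noise is at least $(1-o(1))\alpha b^2|z|^2$.

Write $h-\bar y=a+d$, with

$$a=F_0^2z+\beta F_0\bar y-E_0\bar y,\qquad d=(E_1+E_2)(h-\bar y).$$

These vectors are orthogonal, so the bias is $|a|^2+|d|^2-|P(a+d)|^2$. By (A2), (A3), (A5) and (B2),

$$|P(a+d)|\le\big[\langle\varphi^2\rangle|z|+o(\xi^2)\big]+\big[2\sqrt\rho(1+\nu)+\sqrt{2\delta}\,|d|\big].$$

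Apply $(s+s')^2\le(1+\epsilon)s^2+(1+1/\epsilon)s'^2$ to the two brackets, with $\epsilon=\rho^{1/5}$. This gives

$$|P(a+d)|^2\le\langle\varphi^2\rangle^2|z|^2+o(\xi^4+\nu^2+|d|^2)+C\delta.$$

Next,

$$|a|^2=|F_0^2z|^2+\nu^2+|E_0\bar y|^2-2\beta\bar y^TF_0\bar y+2\beta z^TF_0^3\bar y-2z^TF_0^2\bar y.$$

We bound the terms using (B2).

- By (A3) and $\langle\varphi^8\rangle\le\tau^4\langle\varphi^4\rangle$, we have $|F_0^2z|^2\ge\langle\varphi^4\rangle|z|^2-o(\xi^4)$.
- By (A1), $|E_0\bar y|^2\ge1-q-C\delta$ and $|\bar y^TF_0\bar y|\le(1+o(1))\langle k|\varphi|\rangle$.
- By (A2), $|\beta z^TF_0^3\bar y|\le2\sqrt\rho\,\tau^2|z|\nu=o(\xi^4+\nu^2)$.
- By (A1) and (A2), $|z^TF_0^2\bar y|\le C\sqrt\rho\,\xi^2\le C\sqrt\rho(1+\xi^4)$.

Altogether,

$$\mathcal E(w)\ge1-q-C\delta+(1-o(1))(\xi^4+\nu^2+|d|^2)-(2+o(1))|\beta|\langle k|\varphi|\rangle. \tag{B3}$$

Cauchy–Schwarz gives $|\beta|\langle k|\varphi|\rangle\le C\nu$. Hence $\xi$, $\nu$ and $|d|$ are at most $C$.

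**Step 2: the feature signal $\beta$.** Write $\beta=\mu(\beta_0+\beta_1+\beta_2)$, with $\beta_j=\bar y^TE_jFz$. Because the same filter is used in training and in prediction,

$$z^TE_jh=|E_jFz|^2+\beta\beta_j. \tag{B4}$$

By (A6) and (B2), $|\beta_0|\le C\rho^{1/4}\xi\omega=o(\omega)$.

For $j=2$ we use (B4), (A5) and $|E_2h|\le1+|d|\le C$:

$$\beta_2^2\le C\delta|E_2Fz|^2\le C\delta^{3/2}|z|+C\delta|\beta\beta_2|.$$

Since $\delta^{3/2}=o(\sqrt\rho)$, this gives $\beta_2=o(\omega+|\beta|)$. Therefore $\beta_1=\beta/\mu+o(\omega+|\beta|)$.

For $j=1$, the right side of (B4) is

$$\frac{\beta_1^2}{(v^T\bar y)^2}+\beta\beta_1=\frac{1+\mu q}{\mu^2q}\beta^2+o(\omega^2+\beta^2).$$

The left side is $(v^Tz)(v^Th)\le(1+o(1))\,\omega^2(\sqrt q+|d|)$. Thus

$$\beta^2\le(1+o(1))\frac{\mu^2q}{1+\mu q}(\sqrt q+|d|)\,\omega^2. \tag{B5}$$

**Step 3: optimization.** By (B2), $\omega\langle k|\varphi|\rangle\le(\Gamma(\varphi)\rho)^{1/4}\xi$. With (B3) and (B5) this gives $\xi^4+|d|^2\le C\delta+C\rho^{1/4}\xi$, and hence

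$$\xi^4+|d|^2\le C\rho^{1/3}. \tag{B6}$$

So $|d|=o(1)$ in (B5), and (B3) becomes

$$\mathcal E(w)\ge1-q-C\delta+(1-o(1))\xi^4-(2+o(1))B\xi,\qquad B^4=\frac{\mu^4q^3\,\Gamma(\varphi)\rho}{(1+\mu q)^2}.$$

The minimum of $\xi^4-2B\xi$ is $-\frac32(B^4/2)^{1/3}=-\kappa(\Gamma(\varphi)\rho)^{1/3}$. This proves the first claim.

For the second claim, $|d|=o(1)$ and (B5) give

$$\sqrt q/2\le v^Th\le2f(\lambda_1)^2\omega^2+C|f(\lambda_1)|\,\omega.$$

So $f(\lambda_1)^2\omega^2\ge c$. By (B2) and (B6), $\omega^2\le C\rho^{2/3}/b$. Since $f(\lambda_1)\to f(\theta)$, (B1) follows. ∎

## Appendix C: Matching networks

### 1. Risk of the trained network

In this subsection $\tilde O$ hides powers of $\log(1/\rho)$, and constants may depend on $C_0$.

**Lemma 2.** Let $\tilde f=f$, and suppose that

$$f(\theta)=1,\qquad \max_{[-2,2]}|f|\le C_0\rho^{1/3},\qquad \langle f^2\rangle\ge\rho^{2/3}\log^{-2}(1/\rho).$$

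Set $\chi=q$ for ridge regression and $\chi=1$ for the principal-axis rule. W.h.p., a positive multiple $w$ of the trained weights satisfies

$$\mathcal E(w)\le1-q-\frac{2\mu q}{1+\mu q}\langle kf\rangle+\frac{q\,D(f)}{\chi\rho(1+\mu q)^2}+\tilde O(\sqrt\rho). \tag{C1}$$

*Proof.* No truncation is needed here, so we redefine $E_0=I-vv^T$, $F_0=FE_0$ and $b=\langle f^2\rangle$. We apply (A1)–(A3) to powers of $f$ restricted to a small neighbourhood of $[-2,2]$. We write $\epsilon$ for any term $\tilde O(\rho^{1/6})$.

Consider $S=PF\Sigma FP$ and $\hat S=PFXX^TFP/M$ as operators on $V$. We have $PF_0^2P=bP+O(\rho^{7/6})$ and $PF\bar y=\sqrt q\,Pv+O(\rho^{5/6})$. With (A4), it follows that both $S$ and $\hat S$ equal

$$bP+(1+\mu q)Pvv^TP+O(\rho^{7/6})=b\big(P+\tilde O(\rho^{1/3})\big). \tag{C2}$$

Both training rules give $w=X^TFz_0/M$ with $z_0\in V$.

- For ridge regression, $z_0\propto(\hat S+r')^{-1}P\bar y$, where $r'$ is a rescaling of $r$. By (C2), its direction is $P\bar y/\sqrt\rho+\epsilon$, uniformly in $r'$.
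- For the principal-axis rule, $z_0$ is the top eigenvector of $\hat S$. The rank-one term in (C2) has size of order $\rho$, so the Davis–Kahan theorem gives the direction $\pm Pv/\sqrt\rho+\epsilon$.

Polarizing (A2) gives $v^TP\bar y\to\rho\sqrt q$, so the labels select the plus sign.

The vector $z$ of (A8) satisfies $Sz=PFXw=\hat Sz_0$. Hence $z=z_0+\tilde O(\sqrt\rho)|z_0|$, and

$$v^Tz=(1+\epsilon)\sqrt{\chi\rho}\,|z|,\qquad |w|^2=z_0^T\hat Sz_0/M=(1+\epsilon)\,b|z|^2/M.$$

Let $h=F(Fz+\beta\bar y)$. Since $z^TF_0\bar y=O(\rho^{5/6})|z|$, we have $\beta=(1+\epsilon)\mu\sqrt q\,v^Tz$ and $v^Th=(1+\epsilon)(1+\mu q)v^Tz$. Rescale $w$ so that $v^Th=v^T\bar y$. Then

$$\beta=(1+\epsilon)\frac{\mu q}{1+\mu q},\qquad |z|^2=\frac{(1+\epsilon)\,q}{\chi\rho(1+\mu q)^2},\qquad h-\bar y=F_0^2z+\beta F_0\bar y-E_0\bar y.$$

Expanding as in Step 1 of appendix B gives

$$|h-\bar y|^2=1-q-2\beta\langle kf\rangle+\langle f^4\rangle|z|^2+O(\rho^{2/3}).$$

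Also $P(h-\bar y)=bz+O(\sqrt\rho)$ and $b|z|=O(\rho^{1/6})$, so $|P(h-\bar y)|^2=b^2|z|^2+O(\rho^{2/3})$. The bias is the difference of these two squared norms.

Finally, $\|L\|_F^2/N\le\|F\Sigma^{1/2}\|_F^2/N\to b$, so the noise is at most $(1+\epsilon)\alpha b^2|z|^2$. Adding bias and noise gives (C1). ∎

### 2. Proof of Theorem 1

The upper bound follows from Lemma 1, $\Gamma(\varphi)\le\Gamma_*$ and Proposition 1(a).

For the lower bound, fix a polynomial $p$, positive on $[-2,2]$, with $\Gamma(p)$ close to $\Gamma_*$. It exists by density in $L^4$. The Chebyshev polynomial $T_K$ satisfies $|T_K(x/2)|\le1$ on $[-2,2]$ and $T_K(\theta/2)=(\lambda^K+\lambda^{-K})/2$. Take

$$f(x)=s\,p(x)+(1-s\,p(\theta))\frac{T_K(x/2)}{T_K(\theta/2)},\qquad s^3=\frac{\chi\rho\mu(1+\mu q)\langle kp\rangle}{2D(p)}.$$

Then $f(\theta)=1$. If $K-K_\rho\to\infty$, then $f=sp+o(\rho^{1/3})$ on $[-2,2]$. Lemma 2 gives

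$$\mathcal E(w)\le1-q-(1+o(1))\,\kappa\,(\chi\Gamma(p)\rho)^{1/3}.$$

Apply Proposition 1(b), where the factor $1-\rho$ costs only $O(\rho)$. Then let $\Gamma(p)\to\Gamma_*$ sufficiently slowly. ∎

### 3. Proof of Theorem 2

By Lemma 1 and Proposition 1(a), a filter that violates (B1) does no better than PCA.

*Part (a).* Let $f$ have degree $K\le K_\rho$. The Chebyshev polynomials $U_j(x/2)$ are orthonormal for $\langle\cdot\rangle$. They are bounded by $j+1$ on $[-2,2]$ and by $C\lambda^j$ at $\theta$. Cauchy–Schwarz gives

$$f(\theta)^2\le C\lambda^{2K}\langle f^2\rangle,\qquad \max_{[-2,2]}f^2\le(K+1)^3\langle f^2\rangle.$$

The second bound gives $b\ge(1-\delta(K+1)^3)\langle f^2\rangle\ge\langle f^2\rangle/2$. So (B1) requires $\lambda^{2K}\ge c\rho^{-2/3}$, that is, $K\ge K_\rho-O(1)$.

*Part (b).* For $f=e^{tx}$ we have $b\ge e^{-4|t|}$. Since $\theta>2$, (B1) requires $t\ge c\log(1/\rho)$. Then $J=[-2,x_0]$ with $2-x_0\asymp\delta^{2/3}$, and $\varphi=\tau e^{t(x-x_0)}1_J$. The square-root edge of the semicircle law gives

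$$\langle\varphi^j\rangle\asymp\tau^j\,t^{-1}(t^{-1}+\delta^{2/3})^{1/2},\qquad j=1,4.$$

Hence $\Gamma(\varphi)^{1/3}\le C\log^{-3/2}(1/\rho)$, and Lemma 1 gives the upper bound.

For the lower bound take $f=e^{t(x-\theta)}$, with $s=e^{-t(\theta-2)}$ a small constant times $\rho^{1/3}$. Then $t\asymp\log(1/\rho)$ and $\langle f^j\rangle\asymp s^jt^{-3/2}$ for $j=1,2,4$. Lemma 2 applies. The two main terms of (C1) lower the risk by at least $(cs-Cs^4/\rho)t^{-3/2}$, which has the stated order.

*Part (c).* Substituting $x=\zeta+1/\zeta$ and factoring $\zeta^K+1$ shows that

$$\prod_{j=1}^K(x+c_j)=\zeta^K+\zeta^{-K}+2=2\big(1+T_K(x/2)\big).$$

Normalize $f(\theta)=1$, which only rescales $r$. On $[-2,2]$ we have $0\le f\le s$, where $s=2/(1+T_K(\theta/2))\asymp\lambda^{-K}$. For $K\ge3$ we have $\langle T_K(x/2)\rangle=0$, so $\langle f\rangle=s/2$.

Lemma 2 applies, and the two main terms of (C1) lower the risk by at least $cs-Cs^4/\rho$. For a large enough constant $K_0$, this is at least a positive constant times $\rho^{1/3}$. Proposition 1(b) concludes. ∎

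## Appendix D: Two filters

Put $e_2=\langle k/(1+\eta k)\rangle=\langle(1+\lambda^2+\eta-\lambda x)^{-1}\rangle$. The identity $1/\mathsf s=\zeta-\mathsf s$ gives $1/e_2=1+\eta+\lambda^2(1-e_2)$. Hence $m=1/e_2-1$ and $\mathcal A(e_2)=\Phi(\sqrt m)$. Also $e_2<\langle k\rangle=1-q$, which gives the strict inequality in Theorem 3.

### 1. Upper bound on the accuracy

Let $\mathcal E(w)\le1$. By (A5) and (A6),

$$|\bar y^TFz|\le|z^TF_0\bar y|+|(E_1+E_2)\bar y|\,|Fz|\le(\sqrt q+o(1))|Fz|.$$

So (A8) gives

$$\text{noise}\ge(1-o(1))\,\beta^2\langle\tilde\varphi^2\rangle/\eta. \tag{D1}$$

In particular $\beta^2\langle\tilde\varphi^2\rangle\le C$.

Let $\psi=f\tilde f$. For some $z'\in V$, the bias is the squared norm of

$$p+(\beta\tilde F-I)\bar y,\qquad p=\psi(A)z+z'.$$

Projecting with $\tilde E_0$ shows that $|\tilde E_0p|\le C$. Set $g=1_{\tilde J}/(1+\eta k)$ and $a=g(A)\bar y$. We claim that

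$$a^Tp=o(1). \tag{D2}$$

If $\psi$ is constant, then $p\in V$. In that case (A3) gives $|p|\le C$, and (A2) gives (D2).

Otherwise $\psi$ takes each value finitely often on $[-2,2]$. An affine change of $\psi$ can be absorbed into $z$ and $z'$ without changing $p$. So, for the proof of (D2), we may assume that both sets $B_\pm=\{x\in\tilde J:\pm\psi(x)\ge1\}$ have semicircle mass $\delta$. Let $B_0$ be the rest of $\tilde J$, and put $\Lambda=|z|+|z'|$.

Choose the sign so that $\pm z^Tz'\ge0$. The function $1_{B_\pm}/\psi$ is bounded by $1$ and has that sign. By (A3),

$$|z|\,|\tilde E_0p|\ge z^T(1_{B_\pm}/\psi)(A)\,p\ge\delta|z|^2-C\sqrt\rho\,|z|\Lambda.$$

By (A3) again, and because $|\psi|\le1$ on $B_0$,

$$|z'|/2\le|1_{B_0}(A)z'|\le|\tilde E_0p|+|z|.$$

Since $\sqrt\rho=o(\delta)$, these two inequalities give $\Lambda\le C/\delta$.

The spectral part of $a$ on $B_+\cup B_-$ has norm at most $C\sqrt\delta$, so it contributes at most $C\sqrt\delta$ to $|a^Tp|$. By (A2), the part on $B_0$ contributes at most $2\sqrt\rho\,\Lambda=o(1)$. This proves (D2).

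Now apply $|x|^2\ge-2a^Tx-|a|^2$ to the bias, and add (D1):

$$\mathcal E(w)\ge\big\langle2kg-kg^2-2kg\,\beta\tilde\varphi+(\beta\tilde\varphi)^2/\eta\big\rangle-o(1).$$

The last two terms sum to at least $-\eta k^2g^2$ pointwise. Hence $\mathcal E(w)\ge\langle kg\rangle-o(1)=e_2-o(1)$, uniformly in both filters. Proposition 1(a) gives the upper bound.

### 2. Matching network

Take $f=e^{t(x-\theta)}$ with $e^{-t(\theta-2)}=\rho$, and $r=\infty$. Up to a positive factor,

$$w=X^Tv'/M,\qquad v'=FP\bar y/(\rho\sqrt q).$$

Since $v^TP\bar y\to\rho\sqrt q$, we have $|v'-v|=O(\sqrt\rho)$. Also $\|XX^T/M\|\le C$.

Condition on $X^Tv$, whose entries are independent Gaussians of variance $v^T\Sigma v\to1+\mu q$. Up to an error whose norm vanishes as $N\to\infty$,

$$XX^Tv/M=v+\mu\sqrt q\,\bar y+\sqrt{(1+\mu q)/M}\,\gamma,$$

where $\gamma$ is standard Gaussian and independent of $(A,y)$. For $\tilde f$ independent of $\rho$, (A1) then gives

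$$|\tilde FXw-\bar y|^2=\big((1+\mu q)\tilde f(\theta)-\sqrt q\big)^2+\big\langle k(1-\mu\sqrt q\,\tilde f)^2\big\rangle+\alpha(1+\mu q)\langle\tilde f^2\rangle+o(1). \tag{D3}$$

The right side equals $e_2+o(1)$ for

$$\tilde f(\theta)=\frac{\sqrt q}{1+\mu q},\qquad \tilde f(x)=\frac{\eta}{\mu\sqrt q\,(1+\lambda^2+\eta-\lambda x)}\quad\text{on }[-2,2].$$

Polynomials approximate this function uniformly on $[-2,2]\cup\{\theta\}$. Proposition 1(b) completes the proof of Theorem 3. ∎

For the remark in section III.C.2, take $\tilde f=\frac{\sqrt q}{1+\mu q}e^{\tilde t(x-\theta)}$. Then (D3) equals $1-q-2\mu\sqrt q\langle k\tilde f\rangle+O(\langle\tilde f^2\rangle)+o(1)$. For a large fixed $\tilde t$, the function $\tilde f$ is positive and uniformly small on $[-2,2]$, so the limit is strictly below $1-q$.
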